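# Iterated Post-nonlinear Models for Structure Learning: Identifiable When Smooth, Universal When Continuous

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive-noise and post-nonlinear models can orient a causal relation because they typically fit in only one direction. Chicharro, Panzeri and Shpitser (2019) proposed to enlarge these models by iteration, alternately adding a function of the causes and applying an invertible function of one variable. We determine whether the asymmetry survives. With smooth functions it survives at every depth: for a fixed analytic mechanism of infinite rank, a backward model forces the density of the cause to solve a nontrivial differential equation. With continuous functions it disappears at a finite depth. We prove that every continuous equation with $d$ causes that is an increasing bijection in the noise is exactly an iterated post-nonlinear equation of depth $O(d)$, and that this order is optimal. This is a superposition theorem of Kolmogorov type in which invertible functions are composed in a single chain. At that depth, every regular distribution fits exactly in every causal ordering.

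## 1 Introduction

Conditional independencies determine a causal graph only up to an equivalence class (Spirtes et al., 2000). More edges can be oriented by restricting the functional equations, as in additive-noise (AN) models (Hoyer et al., 2009; Peters et al., 2014) and post-nonlinear (PNL) models (Zhang and Hyvärinen, 2009). A useful class must be large enough to contain the true mechanism and small enough to exclude the reverse one. Chicharro et al. (2019) enlarged these classes in two ways. They required the special form only after conditioning, which gives conditionally-additive-noise (CAN) models, and they proposed to iterate the operations that define a PNL equation. Iteration produces an infinite hierarchy of models, whose identifiability they did not examine.

Counting functions suggests that every level should be identifiable. A bivariate model of depth $m$ contains $2m+1$ functions of one variable, while a conditional distribution is a function of two. We show that the suggested conclusion is right for smooth functions and wrong for continuous ones. In the continuous case the hierarchy stops at a finite level, which already contains every continuous mechanism that is an increasing bijection in the noise. This exact representation is our main result.

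Section 2 defines the models and reviews earlier results. Section 3 treats smooth models, and Section 4 gives the representation theorem and its consequences. Section 5 compares the two cases on concrete systems. Section 6 shows that difficulties for statistical testing begin at depth two. The longer proofs are in the Appendix.

## 2 Previous work on post-nonlinear models

Let $Y$ be a real variable, $\mathbf X\in\mathbb R^d$ a vector of candidate causes, and $\varepsilon$ a real noise variable independent of $\mathbf X$.

**Definition 1** *Iterated PNL equations:* 'An iterated PNL equation of depth $m$ has the form

$$Y=g_m\Big(f_m(\mathbf X)+g_{m-1}\big(\cdots+g_1(f_1(\mathbf X)+g_0(\varepsilon))\cdots\big)\Big).\tag{1}$$

The *links* $g_i$ are increasing homeomorphisms of $\mathbb R$, and the *shifts* $f_i:\mathbb R^d\to\mathbb R$ are continuous. The equation is *smooth* if all these functions are $C^\infty$ and $g_i'>0$.'

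Depth one is the PNL model. Depth two is the equation that opens Section 6 of Chicharro et al. (2019), and the general case is their iterative composition, with $g_0$ absorbed in the noise. In their conditional version a set $\mathbf S$ is held at a value $\mathbf s$, which enters the functions as a parameter. Eq. 1 can be solved for $\varepsilon$ layer by layer. A distribution therefore admits such a model from $\mathbf X$ to $Y$ exactly when a residual of this form is independent of $\mathbf X$.

Hoyer et al. (2009) and Zhang and Hyvärinen (2009) showed that AN and PNL models hold in both directions only if an explicit differential equation is satisfied. Related results cover location-scale models (Khemakhem et al., 2021; Immer et al., 2023). At the other extreme, unrestricted equations fit in every ordering (Hyvärinen and Pajunen, 1999). To our knowledge, the position of Eq. 1 between these extremes has not been established.

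Eq. 1 is also a normalizing flow. Coupling flows are known to approximate general distributions (Teshima et al., 2020), even at constant depth (Koehler et al., 2021). Those constructions are approximate and alter all coordinates. We require equality, and only one real coordinate may change.

The closest exact result is Kolmogorov's (1957) representation of continuous functions by sums and univariate functions. That theorem and its recent variants (e.g. Dzhenzher, 2026) add parallel branches whose outer functions need not be monotone, so they do not give Eq. 1. From that literature we borrow staggered grids (Kolmogorov, 1957; Ostrand, 1965) and the use of Baire category (Kahane, 1975). We also use the encoding of several quantities at different scales of one coordinate, as in Koehler et al. (2021), a ping-pong argument in the style of Klein, and a classical commutator construction (Fisher, 1960; see Le Roux and Mann, 2018).

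## 3 Smooth iterated models

Consider a real cause $X$ with density $p$, and a mechanism $k(x,y)=p(y\mid x)$. We say that $k$ has *infinite rank* if it is not a finite sum $\sum_j a_j(x)b_j(y)$. The mechanism need not have the form of Eq. 1.

**Theorem 1** *Identifiability of smooth models at every depth:* 'Let $k$ be positive, real-analytic on $\mathbb R^2$, and of infinite rank. For every $m$ there is a nonzero polynomial $P_m(x;u_0,\dots,u_N)$ in the $u_i$, with coefficients analytic in $x$ and depending only on $k$ and $m$, with the following property. If $p$ is a positive $C^\infty$ density and $p(x)k(x,y)$ admits a smooth model of depth $m$ from $Y$ to $X$, then

$$P_m\big(x;p(x),p'(x),\dots,p^{(N)}(x)\big)=0\qquad\text{for all }x.$$

Consequently, outside a meagre set of densities $p$, there is no smooth backward model of any depth.'

The proof is in the Appendix. Positive smooth densities carry the Polish topology of $L^1$ convergence together with locally uniform convergence of all derivatives.

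Theorem 1 extends the conclusion of Hoyer et al. (2009) to the whole hierarchy, although it assumes more regularity and its equation is not explicit. It applies to conditional models by fixing $\mathbf S=\mathbf s$. The idea that smooth superpositions obey algebraic differential equations goes back to Hilbert and Ostrowski (1920). The additional task here is to show that these equations constrain $p$ when $k$ is fixed.

## 4 Continuous iterated models

### 4.1 Exact representation at bounded depth

**Theorem 2** *Universality of continuous models:* 'For every $d\ge1$ there is a finite depth with the following property. Every continuous $F:\mathbb R^d\times\mathbb R\to\mathbb R$ that is an increasing bijection in its last argument can be written as

$$F(\mathbf x,e)=g_m\Big(f_m(\mathbf x)+g_{m-1}\big(\cdots+g_1(f_1(\mathbf x)+g_0(e))\cdots\big)\Big)$$

for all $(\mathbf x,e)$, with increasing homeomorphisms $g_i$ and continuous $f_i$. The least such depth $m^*(d)$ satisfies

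$$d\le m^*(d)\le c_0\,d,\qquad m^*(1)\le3363,$$

where $c_0$ is an absolute constant.'

The proof is in the Appendix. We have not optimized the constants.

To see where the difficulty lies, note that approximating $F$ is easy. A shift can send different values of $\mathbf x$ to different parts of a link, which then acts as a lookup table. These tables degenerate as the accuracy increases, so they have no usable limit. Instead we show that, starting from *any* links and shifts, arbitrarily small changes reach a set of functions that is dense in some open set. Baire category then gives an exact identity.

The obstacle is that the links are shared, so a change intended for one value of $\mathbf x$ disturbs the others. We confine the disturbance to a small set of noise values, and to values of $\mathbf x$ near the walls of a grid. Further layers, obtained by induction on the dimension of the walls, squeeze this set until monotonicity makes its effect negligible.

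### 4.2 Consequences for structure learning

Call a distribution on $\mathbb R^n$ *regular* if its density and all its marginal densities are positive and continuous.

**Proposition 1** *Loss of all asymmetries:* 'Let $\mathbf V$ have a regular distribution.

(i) For every directed acyclic graph to which it is Markov, it is generated by iterated PNL equations on that graph, with independent Gaussian noises and depth at most $c_0|\mathbf{Pa}_i|$ for the variable with parents $\mathbf{Pa}_i$. This includes the complete graph of every ordering.

(ii) For every pair $X,Y$, every set $\mathbf S$ of other variables and every value $\mathbf s$, the conditional distribution admits models of depth $m^*(1)$ in both directions.'

Proof of Proposition 1: By Scheffé's lemma, the conditional distribution function of $V_i$ given $\mathbf{Pa}_i$ is jointly continuous. It is also strictly increasing. Composing it with the Gaussian quantile function gives a standard Gaussian variable $\varepsilon_i$ independent of the predecessors of $V_i$. The inverse relation $V_i=F_i(\mathbf{Pa}_i,\varepsilon_i)$ satisfies the hypothesis of Theorem 2. Part (ii) is the bivariate case, applied to $p(x,y\mid\mathbf s)$. $\Box$

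The criteria of Chicharro et al. (2019) need an independence in one direction and a dependence in the other. By (ii), their extension to continuous equations of depth $m^*(1)$ never orients an edge of a regular distribution, whatever the conditioning set.

If the shifts need only be measurable, the number of causes becomes irrelevant.

**Proposition 2** *A depth independent of dimension:* 'Let $\mathbf X$ take values in any standard Borel space. Suppose that the conditional distribution function of $Y$ is almost surely continuous and strictly increasing. Then Eq. 1 holds with depth $m^*(1)$, Gaussian noise, homeomorphic links and Borel shifts.'

Proof of Proposition 2: Write $Y=\phi_{\mathbf X}(\varepsilon)$ as above. The random homeomorphism $\phi_{\mathbf X}$ takes values in a Polish space, so it lies almost surely in a countable union of compact sets. Each of these is a continuous image of a Cantor set. Increasing homeomorphisms form a convex set, so linear interpolation gives one continuous path $(\psi_t)_{t\ge0}$ through all of them. Extend it constantly to $t<0$, apply Theorem 2, and substitute the Borel function $t(\mathbf x)=\min\{t\ge0:\psi_t=\phi_{\mathbf x}\}$. $\Box$

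## 5 Examples

First consider $Y=f(X)+\varepsilon$, where $f$ is analytic and nonconstant and the noise has a positive analytic density. Distinct translates of a density are linearly independent, as their Fourier transforms show, so the mechanism has infinite rank. By Theorem 1, a generic cause density admits no smooth backward model of any depth.

Now specialize to $Y=X+\varepsilon$ with Gaussian noise. For every positive smooth $p$ the distribution is regular, and its backward quantile mechanism is $C^\infty$. By Theorem 2 this smooth mechanism is exactly a chain of continuous functions of depth $m^*(1)$. For generic $p$, no such chain consists of smooth links and shifts. Thus Theorem 2 has no smooth analogue, even if the depth may depend on $F$.

Finally, consider the linear mixed model $Y=(b+\epsilon)X+\xi$, with independent standard Gaussian $\epsilon$ and $\xi$. Its conditional laws are $N(bx,1+x^2)$. They include infinitely many variances, so the rank is infinite and both theorems apply. Their distribution functions cross, which rules out depth one even in the causal direction.

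## 6 Tests at depth two

The depth in Theorem 2 is large, but difficulties for testing begin much earlier. The regression-free test of Chicharro et al. (2019) asks only that the conditional variance of the residual be constant. Suppose that $0<\operatorname{Var}(e^Y\mid X)<\infty$, and put $a(X)=\frac12\log\operatorname{Var}(e^Y\mid X)$. Then $e^{Y-a(X)}$ has conditional variance one. With a logarithmic link allowed, this test therefore carries no directional information at depth two. Full residual independence has a related limitation.

**Proposition 3** *Smooth models of depth two are dense:* 'Every distribution with a density on $\mathbb R^d\times\mathbb R$ is a total variation limit of smooth models of depth two from $\mathbf X$ to $Y$. Hence, at any sample size, a test with level $\alpha$ over all these models has power at most $\alpha$ against every density. Models of depth one are not dense.'

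Proof of Proposition 3: Let $\varepsilon$ be standard Gaussian. The laws of $\psi(\varepsilon)$, with $\psi$ a compactly supported diffeomorphism, are dense among densities. We can therefore approximate the conditional law, in mean total variation, by laws $\psi_c(\varepsilon)$ on finitely many disjoint closed cubes $c=1,2,\dots$ that carry nearly all the mass of $\mathbf X$.

Take $b$ so large that all $\psi_c$ are supported in $(-b,b)$ and $P(|\varepsilon|>b)$ is small. Let $g_1(u)=3bc+\psi_c(u-3bc)$ when $|u-3bc|\le b$, and $g_1(u)=u$ elsewhere. Choose a smooth $f_1$ equal to $3bc$ on cube $c$. Then $g_1(f_1(\mathbf X)+\varepsilon)-f_1(\mathbf X)$ is the required approximation. Rejection probabilities are continuous in total variation, which gives the claim about tests.

At depth one the conditional laws are stochastically ordered. Along a subsequence, total variation convergence gives convergence of almost all conditional laws, so limits inherit this property. The mixed model of Section 5 does not have it. $\Box$

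This conclusion parallels the one of Shah and Peters (2020) for conditional independence.

## 7 Conclusions

Iterating the post-nonlinear construction preserves the causal asymmetry at every depth if the functions are smooth. If they are only continuous, a depth linear in the number of causes exhausts all continuous mechanisms that are increasing bijections in the noise. The form of Eq. 1 then places no restriction on a regular distribution, so any directional information comes from the regularity imposed on its components. Proposition 3 adds that, from depth two on, uniformly valid tests need more than qualitative smoothness.

We have not determined the exact value of $m^*(1)$, or what happens for intermediate classes such as Lipschitz links. The proof of Theorem 2 establishes existence and does not supply a fitting algorithm.

## Appendix

### Proof of Theorem 1

**An algebraic system.** Solving a smooth backward model for its noise gives functions

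$$z_0=x,\qquad w_i=H_i(z_i)\quad(0\le i\le m),\qquad z_i=w_{i-1}+a_i(y)\quad(1\le i\le m),$$

with $H_i'>0$ and $w_m(X,Y)$ independent of $Y$. Compose $H_m$ with the distribution function of the noise. Then $w_m(\cdot,y)$ is the conditional distribution function of $X$ for almost every $y$. Any one such $y$ shows that the new $H_m$ is smooth with positive derivative. By continuity, there is a smooth $c(y)$ such that

$$\partial_yp=\partial_xc=\partial_xa_i=0,\qquad \partial_xz_i\,\partial_yw_i=\partial_yz_i\,\partial_xw_i,\qquad \partial_xw_m=pkc.\tag{2}$$

**Elimination.** Let $\mathbb F$ be the fraction field of the real-analytic functions on $\mathbb R^2$. Treat $w_i,a_i,p,c$ as differential indeterminates over $\mathbb F$, and let $I$ be the differential ideal generated by Eq. 2. Let $\mathcal S$ be the multiplicative set generated by the $\partial_xw_i$ and the nonzero elements of $\mathbb F[p,\partial_xp,\partial_x^2p,\dots]$.

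Suppose that $I$ meets $\mathcal S$. Clear denominators in the resulting identity and substitute any smooth solution. Since $\partial_xw_i>0$, we obtain a fixed nonzero polynomial equation for $p$ with coefficients analytic in $(x,y)$. Fixing a suitable $y$ gives $P_m$.

The solutions form a closed set. It has empty interior: at a point $x$ where $P_m(x;\cdot)\ne0$, we can vary $p(x),\dots,p^{(N)}(x)$ freely by adding small bumps of integral zero. The union over $m$ is therefore meagre.

It remains to exclude $I\cap\mathcal S=\emptyset$. In characteristic zero, a differential ideal disjoint from a multiplicative set lies in a prime differential ideal disjoint from it (Kaplansky, 1957). Taking fractions of the quotient gives a differential field $\mathbb E\supset\mathbb F$ in which Eq. 2 holds, all $\partial_xw_i$ and $\partial_xz_i$ are nonzero, and $p,\partial_xp,\dots$ are algebraically independent over $\mathbb F$. We show that $k$ then has finite rank.

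**Separating directions.** Let $\Omega$ be the space of Kähler differentials of $\mathbb E$ over $\mathbb F$. The derivations act on it and commute with $\mathrm d$ (Johnson, 1969). The elements $\partial_x^j\mathrm dp$ are linearly independent.

Call an element *finite* if it and all its derivatives span a finite-dimensional space over $\mathbb E$. Finite elements form a subspace stable under differentiation. In the quotient $\overline\Omega$, only zero is finite.

An element killed by monic polynomials in two linearly independent combinations of $\partial_x,\partial_y$ is finite. Indeed, every operator of sufficiently high order reduces modulo these two polynomials to one of lower order.

Put $D_i=\partial_y-(\partial_yz_i/\partial_xz_i)\partial_x$, so that $D_0=\partial_y$. For each distinct $D$ among $\partial_x,D_0,\dots,D_m$, let $\overline\Omega_D$ be the $\mathbb E$-span of its kernel in $\overline\Omega$. This space is stable under both derivations, because $D_i$ commutes with $(\partial_xz_i)^{-1}\partial_x$, and $\partial_x$ with $\partial_y$. Each of its elements is killed by a monic polynomial in $D$.

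The sum of these spaces is direct. Given a relation $\sum u_D=0$, apply a monic polynomial that kills one term. By induction on the number of terms, it kills each of the others. They are then finite, and hence zero.

**Linearization.** Let $\mu_i=\partial_xw_i/\partial_xz_i$ and $h_i=\mathrm dw_i-\mu_i\,\mathrm dz_i$. For both derivations, $\partial w_i=\mu_i\,\partial z_i$. It follows that $D_i\mu_i=0$ and

$$\partial h_i=(\partial z_i)\,\mathrm d\mu_i-(\partial\mu_i)\,\mathrm dz_i.$$

Thus $D_ih_i=0$. Since $\mathrm dz_0=0$, the element $\mathrm dw_m$ is a linear combination of the $h_i$ and the $\mathrm da_i$, and so its class lies in the direct sum. Let $u$ be its component in $\overline\Omega_{\partial_y}$. Applying $\mathrm d$ to the last equation of Eq. 2 and taking this component gives

$$\partial_xu=pkc\,\pi,\qquad \pi=\mathrm dp/p\ne0\ \text{ in }\overline\Omega.\tag{3}$$

**Finite rank.** Let $\mathbb E_0$ be the kernel of $\partial_y$ in $\mathbb E$. The kernel of $\partial_y$ in $\overline\Omega$ is a torsion-free module over $\mathbb E_0[\partial_x]$, since torsion elements are finite. This ring is left and right Euclidean, so finitely generated submodules are free.

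Choose one that contains $\pi$ and whose $\mathbb E$-span contains $u$, with basis $(e_l)$. The elements $\partial_x^je_l$ are also independent over $\mathbb E$, as one sees by applying $\partial_y$ to a shortest normalized relation.

Fix an $l$ that occurs in $\pi$. Let $A_j\in\mathbb E$ and $b_j\in\mathbb E_0$ be the coefficients of $\partial_x^je_l$ in $u$ and $\pi$. Eq. 3 says $A_{j-1}+\partial_xA_j=b_jpkc$, with $A_{-1}=0$. Applying $(-\partial_x)^j$ and summing makes the left sides cancel, so

$$\sum_j(-\partial_x)^j(b_jpk)=0.$$

This is a nontrivial linear relation over $\mathbb E_0$ among $k,\partial_xk,\dots,\partial_x^Nk$, for some $N$. Differentiating in $y$ shows that all maximal minors of $(\partial_y^i\partial_x^jk)_{i\ge0,\,j\le N}$ vanish in $\mathbb F$.

At $y=0$, the columns therefore satisfy a nontrivial relation with analytic coefficients $\beta_j(x)$. By analyticity in $y$, we get $\sum_j\beta_j(x)\partial_x^jk(x,y)=0$ for all $y$. All the analytic functions $k(\cdot,y)$ solve the same linear equation, so they span a finite-dimensional space. This contradicts infinite rank. $\Box$

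### Proof of Theorem 2

**Notation.** Let $G$ be the group of increasing homeomorphisms of $\mathbb R$, with locally uniform convergence, and let $T_t(y)=y+t$. A *family* is a continuous map $x\mapsto\phi_x\in G$. Products are pointwise compositions. A *word* of depth $m$ is a family $g_mT_{f_m(x)}\cdots g_1T_{f_1(x)}g_0$. Depths add under products and are preserved by inversion. The *trajectory* of $(x,y)$ lists the successive values as the word is evaluated.

A map is *supported* in a set if it is the identity outside it. The *displacement* of $\phi$ is $\delta(\phi)=\sup_{x,y}|\phi_x(y)-y|$. It is subadditive and invariant under inversion.

We first work periodically. Let $G_1$ consist of the maps in $G$ that commute with $T_1$. Put $K=[0,1]^d$ and $\mathcal G=C(K,G_1)$, a Polish group under uniform convergence. The parameter space $\mathcal P_m=G_1^{m+1}\times C(K,\mathbb R)^m$ is Polish, and the word map $W:\mathcal P_m\to\mathcal G$ is continuous. For a periodic set $E$, write $\mu(E)$ for its measure per period. For $Z\subset K\times\mathbb R$, write $Z_x$ for its section.

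The *walls* $H$ of a cubical grid are the union of its hyperplanes. Let $N_\varrho=\{x\in K:\operatorname{dist}(x,H)\le\varrho\}$, in the maximum norm. We call $J$ grids of mesh $h$ *staggered* if they are offset by $(jh/J)(1,\dots,1)$, for $0\le j<J$. A point is then within $h/(3J)$ of the walls of at most $d$ of them, since each coordinate accounts for at most one.

#### Four preliminary lemmas

**Lemma 1** *From density to equality:* 'Let $P$ be a nonempty Polish space and $W:P\to\mathcal G$ continuous. Suppose that $\overline{W(U)}$ has nonempty interior for every nonempty open $U$. Then $W(P)^{-1}W(P)$ contains a neighborhood of the identity.'

Proof: Preimages of closed nowhere dense sets are nowhere dense, so $W(P)$ is not meagre. It is analytic and hence has the Baire property. Pettis's theorem says that $A^{-1}A$ contains a neighborhood of the identity for every nonmeagre set $A$ with this property (Kechris, 1995, Theorems 9.9 and 21.6). $\Box$

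For $\eta>0$, let $B=\bigcup_{j\in\mathbb Z}\eta[j-0.45,j+0.45]$ and $B'=B+\eta/2$. We call their components *bins*.

**Lemma 2** *Splitting between bins:* 'If $\delta(\zeta)\le\eta/10$, then $\zeta=\xi\xi'$ for families supported in $B$ and $B'$ respectively. Both are the identity wherever $\zeta_x$ is. They are periodic if $\zeta$ is periodic and $1/\eta$ is an integer.'

Proof: Let $\xi'$ equal $\zeta$ on each $\eta[j+0.35,j+0.65]$, equal the identity on each $\eta[j-0.05,j+0.05]$, and be affine in between. Then $\xi=\zeta\xi'^{-1}$ fixes each $\eta[j+0.45,j+0.55]$ pointwise. $\Box$

The next lemma lets shared links act differently for finitely many values of the shifts.

**Lemma 3** *Separate control of shared links:* 'Let $g\in G_1$, let $F$ be a periodic set that is finite modulo one, and let $(t_c,s_c)$ be finitely many pairs of reals. After arbitrarily small changes of these pairs, there is a piecewise linear $S\in G_1$, arbitrarily close to $g$, such that the maps $S_c=T_{s_c}ST_{t_c}$ have the following property.

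For every sufficiently small open metric neighborhood $E$ of $F$, there is a closed periodic set $Z$ with $\mu(Z)\le\mu(E)$. For any $\xi_c\in G_1$ supported in $E$, there are $a,b\in G_1$ supported in $Z$ with $bS_ca^{-1}=S_c\xi_c$ for all $c$.'

Proof: Let $Q=h\mathbb Z$, with $1/h$ a large integer. Perturb the pairs so that the sets $Q-t_c$ are pairwise disjoint and miss $F$, and the sets $g(Q)+s_c$ are pairwise disjoint. For small $\rho$, define $S$ by interpolating

$$S(jh+\rho)=g(jh)-\rho,\qquad S(jh+h-\rho)=g(jh)+\rho.$$

Put $A_c=Q-t_c+[-\rho,\rho]$ and $A'_c=g(Q)+s_c+[-\rho,\rho]$. For small $\rho$ these sets retain the disjointness properties. The map $S_c$ sends $\mathbb R\setminus A_c$ onto the interior of $A'_c$, and $S_c^{-1}$ sends $\mathbb R\setminus A'_c$ onto the interior of $A_c$. Both restrictions have slopes $O(\rho)$.

Take $E_0=E$ disjoint from all $A_c$, and define

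$$E'_j=\bigcup_cS_c(E_j\setminus A_c),\qquad E_{j+1}=\bigcup_cS_c^{-1}(E'_j\setminus A'_c).$$

For small $\rho$, each step at least halves the measure. Each point produced has a unique predecessor, determined by the $A_c$ or $A'_c$ containing it, while points of $E_0$ have none. Thus the $E_j$ are pairwise disjoint, and so are the $E'_j$.

Set $b=S_c\xi_cS_c^{-1}$ on $S_c(E_0)$. Recursively, set

$$a=S_c^{-1}bS_c\ \text{ on }S_c^{-1}(E'_j\setminus A'_c),\qquad b=S_caS_c^{-1}\ \text{ on }S_c(E_{j+1}\setminus A_c).$$

Let both maps be the identity elsewhere. They send each component interval increasingly onto itself, so they belong to $G_1$. The definition of $a$ gives $bS_c=S_c\xi_ca$ on $A_c$, and that of $b$ gives it outside $A_c$.

Let $Z$ be the closure of $\bigcup_{j\ge1}E_j\cup\bigcup_{j\ge0}E'_j$. The terms with index at least $j$ lie in the two sets obtained at step $j$ by starting from $E_0=\mathbb R$. Per period, these are finite unions of intervals of measure at most $4^{-j}$. Taking the closure therefore adds only a null set, and $\mu(Z)\le\mu(E)$. $\Box$

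From now on, put

$$q=2d+3,\qquad n=2d+7,\qquad \ell=2n+3q+2=10d+25.$$

**Lemma 4** *Approximation by lookup tables:* 'Consider finitely many families $\psi$ supported in $[0,1]$, over a compact set $K'\subset K$, and let $\gamma>0$. There are common continuous functions $\lambda_1,\dots,\lambda_q$ and, for each family, maps $u_1,\dots,u_{q-1}\in G$ such that

$$\big|T_{\lambda_q(x)}u_{q-1}\cdots u_1T_{\lambda_1(x)}(y)-\psi_x(y)\big|<\gamma\qquad(x\in K',\ y\in[0,1]).\text{'}$$

Proof: Take $d+1$ fine staggered grids. Choose a partition of unity $p_0,\dots,p_d$ on $K'$ such that the support of $p_j$ misses the walls of grid $j$. Number the cubes of that grid meeting $K'$ by integers $i$, and choose points $x_{ji}\in K'$ in them.

Let $a_j$ be continuous and equal to $10i$ on the part of $\operatorname{supp}p_j$ in cube $i$. Let $U_j$ equal $T_{10i}\psi_{x_{ji}}T_{-10i}$ on $[10i,10i+1]$, and the identity elsewhere. Put

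$$R_j=T_{-a_j}U_j^{-1}T_{p_j}U_jT_{a_j}.$$

This is the identity when $p_j(x)=0$. Otherwise it equals $\psi_{x_{ji}}^{-1}T_{p_j(x)}\psi_{x_{ji}}$ on $[-2,3]$. As the mesh decreases, $T_{-1}R_d\cdots R_0$ therefore converges uniformly on $K'\times[0,1]$ to $T_{-1}\psi_x^{-1}T_1\psi_x$, which equals $\psi_x$ there. Merging adjacent shifts leaves $2d+3$ of them. $\Box$

#### Control away from the walls

**Lemma 5** *Control on one family of bins:* 'Let $U\subset\mathcal P_\ell$ be nonempty and open. Take a sufficiently large integer $1/\eta$, either family of bins, and any sufficiently fine grid. There is $r>0$ with the following property. For each small $\varrho>0$ there is $C$ such that, for all large $\Lambda$, there are $V\in W(U)$ and a closed periodic set $Z\subset N_\varrho\times\mathbb R$ satisfying:

(i) If $x\notin N_{2\varrho}$, then $V_x$ increases by more than $r$ over each interval of length $\eta/20$.

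(ii) If $x\in N_\varrho$, then $V_x$ is $C\Lambda^{d+3}$-Lipschitz and $\mu(Z_x)\le C\Lambda^{-d-4}$.

(iii) If $\xi\in\mathcal G$ is supported in the bins and is the identity for $x\in N_{2\varrho}$, then a sequence in $W(U)$ converges to $V\xi$ locally uniformly outside $Z$.'

Proof: Start at a point of $U$ with piecewise linear links. From input to output, divide its shifts into $n$ *amplifier shifts*, a *core*, and $n$ more amplifier shifts. The core consists of $q+1$ *pairs* of consecutive shifts, separated by $q$ single *work shifts*. To *insert* a map means to compose it with the adjacent link. All changes below can be made small enough to stay in $U$.

*Step 1: constants for each cube.* For each grid cube $c$ meeting $K$, replace the shifts by their values at a point of $c\cap K$. Call the trajectories of the bin centers under these constant words the *axes*. There are finitely many modulo one.

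Go through the pairs in order. Apply Lemma 3 to the two shifts of the pair and the link between them, with $F$ the positions at which the axes enter the pair. Update the later parts of the axes accordingly.

Let $\Gamma\ge1$ be the product of the bi-Lipschitz constants of the resulting links. Let $F_i$ be the set of axis positions just after the $i$th amplifier shift, for $1\le i\le2n$. Choose $\sigma>0$ so that distinct points of each $F_i$ are more than $4\sigma$ apart, and $4n\Gamma\sigma<\eta/(80\Gamma)$. At the input, insert the map that shrinks each bin affinely about its center to radius $\sigma/\Gamma$ and is affine on the gaps. Its displacement is less than $\eta$.

*Step 2: contraction and expansion.* Put $\sigma_1=\sigma_{2n}=\sigma$, and $\sigma_i=\sigma/\Lambda$ otherwise. Let $\kappa_i$ fix $F_i$, have slope $1/\Lambda$ within distance $\sigma_i$ of $F_i$, be the identity beyond distance $2\sigma_i$, and be affine in between. After the $i$th amplifier shift, insert $\kappa_i$ if $i\le n$, and $\kappa_i^{-1}$ if $i>n$. For $\Lambda\ge2$ these maps are $\Lambda$-bi-Lipschitz and have displacement at most $\sigma$.

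Use the constants of any cube. Before insertion $i$, the image of a bin lies within $\sigma\Lambda^{-(i-1)}$ of its axis if $i\le n$, and within $\sigma\Lambda^{-(2n-i+1)}$ if $i>n$. Inductively, it always lies in the central linear piece. The factors of $\Lambda$ thus cancel, and the word has slope at least $\sigma/(\eta\Gamma^2)$ on the bins. Inside the core, bins stay within $\sigma\Lambda^{-n}$ of their axes.

Over an interval of length $\eta/40$ in a gap, the word increases by at least $\eta/(40\Gamma)-4n\Gamma\sigma>\eta/(80\Gamma)$. Every interval of length $\eta/20$ contains one of length $\eta/40$ within a bin or a gap. The constant words therefore satisfy the bound in (i) with $r=\sigma/(80\Gamma^2)$, which is independent of $\varrho$ and $\Lambda$.

*Step 3: crossing the walls.* Interpolate the constants by a Lipschitz partition of unity subordinate to the open $\varrho$-neighborhoods of the cubes. The shifts keep their constant values on

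$$K_c=\{x\in K\cap c:\operatorname{dist}(x,H)\ge\varrho\}.$$

Add $\chi(x)v_i$ to the $i$th amplifier shift, where the continuous cutoff $\chi$ is one on $N_\varrho$ and zero outside $N_{2\varrho}$. The resulting word is $V$, and it satisfies (i). We choose the small vector $v\in\mathbb R^{2n}$ as follows.

Temporarily omit the insertions of Step 2. Say that a trajectory has a *hit* at stage $i$ if it lies in $F_i$ there. Suppose that $x\in N_\varrho$ and that hits occur at $d+2$ specified stages and points. Each hit after the first expresses its own $v_i$ as a Lipschitz function of $x$ and the coordinates of $v$ strictly between that stage and the previous specified one. Such vectors $v$ lie in countably many Lipschitz images of subsets of $\mathbb R^{d+2n-(d+1)}$. This is a null set, and we choose $v$ outside it.

Restore the insertions. For large $\Lambda$, a trajectory over $N_\varrho$ meets the supports of at most $d+1$ of those numbered $2,\dots,2n-1$. Otherwise, let $\Lambda\to\infty$ and pass to a convergent subsequence of the points $x$ and of the positions after the first insertion, modulo one. Those supports shrink to the sets $F_i$, so the limit trajectory would have $d+2$ hits.

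Counting also the first and last insertions, every initial part of $V_x$ has slopes between $C^{-1}\Lambda^{-d-3}$ and $C\Lambda^{d+3}$ for $x\in N_\varrho$.

*Step 4: the exceptional set.* For each pair, take the closed set supplied by Lemma 3 for the $2\sigma\Lambda^{-n}$-neighborhood of the axis positions. It has measure $O(\Lambda^{-n})$. Let $Z$ consist of the points $(x,y)$, with $x\in N_\varrho$, whose trajectory enters or leaves some pair within the corresponding set. Then $Z$ is closed. After enlarging $C$, Step 3 gives $\mu(Z_x)\le C\Lambda^{d+3-n}=C\Lambda^{-d-4}$. This proves (ii).

*Step 5: realizing $\xi$.* Fix a cube $c$ and a bin, and use the constants of $c$. Let $I_0$ be the image of the bin at the core input, $I_i$ its image just after work shift $i$, and $I_{q+1}$ its image at the core output.

Each passage $I_i\to I_{i+1}$ contains exactly one pair. By Lemma 3, we may replace it by any increasing homeomorphism $\Phi_i:I_i\to I_{i+1}$. We may do so for all cubes and bins simultaneously, without changing the passage for cube $c$ outside its bin images. The maps inserted for this purpose have displacement $O(\Lambda^{-n})$.

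Let $\iota:[0,1]\to I_0$ be affine and increasing, and let $\iota':[0,1]\to I_{q+1}$ be its image under the original core. Transport $\xi_x$ from the bin to $I_0$, and then by $\iota^{-1}$ to a family $\psi_x$ on $[0,1]$. Apply Lemma 4 over $K_c$ to these families, with a small $\gamma$. The sets $K_c$ are disjoint and compact, so the functions $\lambda_i$ extend together to $K$.

Add $\tau\lambda_i(x)$ to work shift $i$. Let $o_i$ be the midpoint of $I_i$, and let $A$ bound all the trajectories in Lemma 4. For small $\tau>0$, prescribe

$$\begin{aligned}
\Phi_0(\iota(y))&=o_1+\tau y&&(\gamma\le y\le1-\gamma),\\
\Phi_i(o_i+\tau y)&=o_{i+1}+\tau u_i(y)&&(|y|\le A,\ 0<i<q),\\
\Phi_q(o_q+\tau y)&=\iota'(y)&&(\gamma\le y\le1-\gamma),
\end{aligned}$$

and extend affinely on the remaining pieces. For $x\in K_c$ there are three cases.

- On $\iota([\gamma,1-\gamma])$, the new core agrees with $\psi_x$ to within $2\gamma$, in the coordinates $\iota$ and $\iota'$.
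- Outside the interiors of the intervals $I_0$, trajectories change by $O(\tau)$. They stay away from the midpoints, and elsewhere the slopes of $\Phi_1,\dots,\Phi_q$ are bounded independently of $\tau$.
- On the two margins of each $I_0$, monotonicity and the first two cases give an error that vanishes as $\tau\to0$ and then $\gamma\to0$.

For $x\in K_c\setminus N_{2\varrho}$ the amplifier shifts have their constant values, while for $x\in K_c\cap N_{2\varrho}$ all $\psi_x$ are the identity. Taking $\gamma\to0$, with $\tau$ decreasing sufficiently fast, therefore gives uniform convergence to $V\xi$ over every $K_c$.

We also arrange that $\tau\max_i\|\lambda_i\|_\infty\to0$. On a compact subset of $(N_\varrho\times\mathbb R)\setminus Z$, the trajectories of $V$ keep a positive distance from the supports of the new insertions. The words thus converge there to $V=V\xi$. This proves (iii). $\Box$

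**Lemma 6** *Control on the whole line:* 'Let $U\subset\mathcal P_{2\ell}$ be nonempty and open. For any sufficiently fine grid there is $r>0$ with the following property. For all small $\varrho,\epsilon>0$ there are $M\in W(U)$ and a closed periodic set $Z\subset N_\varrho\times\mathbb R$ such that

$$\mu(Z_x)+\mu(M_xZ_x)<\epsilon\qquad\text{for all }x.$$

Moreover, if $\alpha,\beta\in\mathcal G$ have displacement at most $r$ and are the identity over $N_{2\varrho}$, then a sequence in $W(U)$ converges to $\beta M\alpha$ locally uniformly outside $Z$.'

Proof: Choose nonempty open $U_1,U_2\subset\mathcal P_\ell$ with $W(U_1)W(U_2)^{-1}\subset W(U)$. Apply Lemma 5 with bins $B$ and $B'$, obtaining $(V_1,Z_1)$ and $(V_2,Z_2)$, and take the smaller $r$. Put

$$M=V_1V_2^{-1},\qquad Z=V_2(Z_1\cup Z_2).$$

By (ii), both required measures are $O(1/\Lambda)$.

By (i), the family $\zeta=(V_1^{-1}\beta V_1)(V_2^{-1}\alpha V_2)$ has displacement at most $\eta/10$. It is the identity over $N_{2\varrho}$. Lemma 2 gives $\zeta=\xi\xi'$, and hence

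$$\beta M\alpha=(V_1\xi)(V_2\xi'^{-1})^{-1}.$$

Approximate the two factors by (iii). For increasing maps with limits in $\mathcal G$, locally uniform convergence passes to inverses and compositions on the corresponding open sets. This gives convergence outside $Z$. $\Box$

#### Removing the walls

**Lemma 7** *Local density:* 'For $-1\le j\le d$, put $m_j=2\ell(2^{j+1}-1)$. Let $\Sigma$ be the intersection of $K$ with a finite union of affine subspaces of dimension at most $j$. For every nonempty open $U\subset\mathcal P_{m_j}$, there are $w\in W(U)$ and a compact neighborhood $O$ of $\Sigma$ in $K$ such that every $\phi\in\mathcal G$ sufficiently close to $w$ is a uniform limit over $O$ of members of $W(U)$.'

Proof: For $j=-1$, take $O=\Sigma=\emptyset$. For $j\ge0$ we have $m_j=2m_{j-1}+2\ell$. Choose nonempty open sets with

$$W(U_R)\,W(U_M)\,W(U_L)\subset W(U),$$

where the middle depth is $2\ell$ and the outer depths are $m_{j-1}$.

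*Choice of $w$.* Take a grid fine enough for Lemma 6 applied to $U_M$, with no wall containing any of the given subspaces. Let $r$ be the resulting radius. Shrink $U_L$ and $U_R$ so that $\delta(L'L^{-1})\le r/2$ and $\delta(R^{-1}R')\le r/2$ for any two of their respective words.

The induction hypothesis applies to $\Sigma\cap H$. It gives words $L_0,R_0$, a neighborhood $O'$ of that set, and $0<r'\le r/2$ with this property: whenever $\delta(\alpha),\delta(\beta)\le r'$, the families $\alpha L_0$ and $R_0\beta$ are limits over $O'$ of words from $U_L$ and $U_R$.

Choose $\varrho$ so small that the closed $\varrho$-neighborhood $O$ of $\Sigma$ satisfies $O\cap N_{3\varrho}\subset O'$. Obtain $M$ and $Z$ from Lemma 6 with $\epsilon\le\min(r',1)/12$, and put $w=R_0ML_0$. Any $\phi$ close to $w$ has the form $R_0\psi L_0$, with $\delta(\psi M^{-1})\le r'/2$.

*Squeezing $Z$.* Fix $\theta>0$. Let $s=(\mathrm{id}+M)/2\in\mathcal G$, so that $\mu(s_xZ_x)<\epsilon$. For large $\nu$, define

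$$b_x(u)=\min\{1,\nu\operatorname{dist}((x,u),sZ)\}+\frac1\nu,\qquad h_x(u)=\frac{\int_0^ub_x}{\int_0^1b_x}.$$

The integral of the first term of $b_x$ over a period is continuous in $x$ and increases with $\nu$ to $1-\mu(s_xZ_x)$. By compactness it eventually exceeds $1-\epsilon$ for all $x$. For large $\nu$ we then have $h\in\mathcal G$ and $\delta(h)\le3\epsilon$, and $h_x$ has slope at most $2/\nu$ on $s_xZ_x$.

Put $\alpha=s^{-1}h^{-1}s$ and $\beta=\psi\alpha^{-1}M^{-1}$. Since $2s=\mathrm{id}+M$, both $\alpha$ and $M\alpha M^{-1}$ have displacement at most $6\epsilon$. Consequently,

$$\beta M\alpha=\psi,\qquad \delta(\alpha),\delta(\beta)\le r'.$$

For large $\nu$, no set $\alpha_x^{-1}(Z_x)$ contains an interval of length $\theta$.

*Correcting the outer words.* Choose $\alpha'L_0\in W(U_L)$ and $R_0\beta'\in W(U_R)$, with $\alpha',\beta'$ very close to $\alpha,\beta$ over $O'$. Everywhere on $K$, their displacements are at most $r/2$. Let $\chi:K\to[0,1]$ be continuous, zero on $N_{2\varrho}$ and one outside $N_{3\varrho}$. Put

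$$\alpha''=(1-\chi)\,\mathrm{id}+\chi\,\alpha\alpha'^{-1},\qquad \beta''=(1-\chi)\,\mathrm{id}+\chi\,\beta'^{-1}\beta.$$

These families satisfy the hypotheses of Lemma 6. Hence there are $M_i\in W(U_M)$ such that $\beta'M_i\alpha'$ converges to $\beta'\beta''M\alpha''\alpha'$, locally uniformly outside $\alpha'^{-1}(Z)$.

This limit equals $\psi$ outside $N_{3\varrho}$. If the outer approximations are close enough, it is within $\theta$ of $\psi$ over $O'$, and so over all of $O$. Likewise, over $O$ no section of $\alpha'^{-1}(Z)$ contains an interval of length $2\theta$.

Every point therefore lies between two nearby points of locally uniform convergence. Monotonicity and compactness give

$$\limsup_i\ \sup_{O\times\mathbb R}|\beta'M_i\alpha'-\psi|\le\theta+\omega(4\theta),$$

where $\omega$ is a common modulus of continuity of the maps $\psi_x$. Since $\theta$ is arbitrary, the words $(R_0\beta')M_i(\alpha'L_0)$ approximate $\phi$ over $O$ to any accuracy. $\Box$

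Take $j=d$ and $\Sigma=K$. By Lemma 1, **every element of $\mathcal G$ near the identity is exactly a word of depth $2m_d$.**

#### From periodic families to all families

**Lemma 8** *Removing periodicity and compactness:* 'Suppose that all elements of $\mathcal G$ near the identity are words of depth $m$, with links in $G$. Then every family over $\mathbb R^d$ is a word of depth $8m+3$.'

Proof: First let $\xi$ be a family over $K$ supported in one family of bins $J_j$, $j\in\mathbb Z$, with $\eta=1$. Choose pairwise disjoint, very short open intervals $O_j\subset(0,1)$. In each, choose a closed interval $I_j$ and a map $\gamma_j\in G$ supported in $O_j$, such that the intervals $\gamma_j^i(I_j)$, $i\ge0$, are disjoint.

Let $h\in G$ send $J_j$ onto $j+I_j$. Let $\psi^j$ be the restriction of $T_{-j}h\xi h^{-1}T_j$ to $I_j$. Define a periodic family $\Phi$ as $\gamma_j^i\psi^j\gamma_j^{-i}$ on each $\gamma_j^i(I_j)$, and as the identity on the rest of $[0,1]$. It is continuous in $x$, because only finitely many of these intervals exceed any given length. It is close to the identity, so it has depth $m$.

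Let $\gamma\in G$ equal $T_j\gamma_jT_{-j}$ on $[j,j+1]$. On that interval, $\gamma\Phi\gamma^{-1}$ agrees with $\Phi$, except that it is the identity on $j+I_j$. Hence

$$h\xi h^{-1}=\Phi\gamma\Phi^{-1}\gamma^{-1},$$

and $\xi$ has depth $2m$.

Next let $\phi$ be any family over $K$. By compactness there is a strictly increasing sequence $(y_j)_{j\in\mathbb Z}$, unbounded in both directions, with $y_{j-1}\le\phi_x(y_j)\le y_{j+1}$ for all $x$. Conjugating by a map that sends $y_j$ to $j/20$ makes the displacement at most $1/10$. Lemma 2 then gives depth $4m$.

Finally, over $\mathbb R^d$, write $\phi_x=T_{\phi_x(0)}\phi_x^-\phi_x^+$, with the last two factors supported in the negative and positive half-lines. The families

$$\Psi_x^-=T_{-|x|}\phi_x^-T_{|x|},\qquad \Psi_x^+=T_{|x|}\phi_x^+T_{-|x|}$$

tend to the identity as $|x|\to\infty$. They extend to $[-\infty,\infty]^d$, which is homeomorphic to $K$, so each has depth $4m$. Now

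$$\phi_x=T_{\phi_x(0)+|x|}\,\Psi_x^-\,T_{-2|x|}\,\Psi_x^+\,T_{|x|}.\qquad\Box$$

It follows that $m^*(d)\le16m_d+3=32(10d+25)(2^{d+1}-1)+3$. In particular, $m^*(1)\le3363$.

#### The linear bounds

We reduce every dimension to dimension five. We use three facts about covering dimension (Hurewicz and Wallman, 1941):

- A Lipschitz image of a square has dimension at most two.
- A finite union of compact sets of dimension at most two has dimension at most two.
- Every compact metric space of dimension at most two embeds in $\mathbb R^5$.

Let $\mathcal D=\{\phi\in\mathcal G:\dim\phi(K)\le2\}$. For each $i$, the existence of a finite open cover of $\phi(K)$ with mesh below $1/i$ and multiplicity at most three is an open condition on $\phi$. Thus $\mathcal D$ is a $G_\delta$ set, and hence Polish. It is closed under inversion.

For $\phi\in\mathcal D$, embed $\phi(K)$ in $\mathbb R^5$. A continuous map from a closed subset of a metric space into a convex subset of a normed space extends continuously within that convex set (Dugundji, 1951). Since $G_1-\mathrm{id}$ is convex, the inverse embedding extends to a family over $\mathbb R^5$. Hence $\phi$ is a word of depth $m^*(5)$.

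Put $J=2d+1$. We check that multiplication $\mathcal D^J\to\mathcal G$ satisfies the hypothesis of Lemma 1. Start from $(w_1,\dots,w_J)$ in a given open set. Take $J$ staggered grids of small mesh $h$, and let $O_j$ be the set of points of $K$ farther than $h/(3J)$ from the walls of grid $j$. Precomposing $w_j$ with a map $K\to K$ that moves points by at most $h$, we may assume that it is constant on each component of $O_j$.

Let $v_j=w_{j-1}\cdots w_1$, with $v_1=\mathrm{id}$. For $\zeta$ near the identity, we approximate $v_{J+1}\zeta$. Write $\zeta^{[t]}=(1-t)\,\mathrm{id}+t\zeta$.

Take $J$ much finer staggered grids, with walls $H'_j$. A point lies outside at most $d$ of the $O_j$, and in at most $d$ of the $H'_j$. Thus the sets $O_j\setminus H'_j$ cover $K$. Choose a partition of unity $p_j$ with supports in these sets, and put $t_j=p_1+\dots+p_j$, with $t_0=0$.

In each component $D$ of $O_j\setminus H'_j$, choose a point $x_D$ and a piecewise linear approximation $\zeta_D\in G_1$ of $\zeta_{x_D}$. For $x\in D$, set

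$$w'_j(x)=w_j(x)\,v_j(x_D)\,\zeta_D^{[t_j(x)]}\big(\zeta_D^{[t_{j-1}(x)]}\big)^{-1}v_j(x_D)^{-1}.$$

Elsewhere set $w'_j=w_j$. This family is continuous, because the correction is the identity outside $\operatorname{supp}p_j$. Its image lies in the union of $w_j(K)$ and finitely many homeomorphic copies of Lipschitz images of a square. Thus $w'_j\in\mathcal D$.

If $\delta(\zeta)$ is small, the new tuple remains in the given open set. As the finer mesh and the errors in $\zeta_D$ tend to zero, the uniform distance between $w'_j$ and

$$v_{j+1}\zeta^{[t_j]}\big(v_j\zeta^{[t_{j-1}]}\big)^{-1}$$

tends to zero. The product of these expressions telescopes to $v_{J+1}\zeta$, as required.

By Lemma 1, every element of $\mathcal G$ near the identity is a product of $2J$ elements of $\mathcal D$. Lemma 8 now gives

$$m^*(d)\le16(2d+1)\,m^*(5)+3.$$

For the lower bound, take $F(\mathbf x,e)=e+\sum_{j=1}^d\tanh(x_j)\,b(e-j)$, where $b\ne0$ is smooth, supported in $(0,1)$, and satisfies $|b'|<1$. The map $\mathbf x\mapsto F(\mathbf x,\cdot)$ is injective. In any representation, $(f_1,\dots,f_m)$ is therefore a continuous injection from $\mathbb R^d$ to $\mathbb R^m$. Invariance of domain gives $m\ge d$. This completes the proof of Theorem 2. $\Box$
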